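# A Lower Bound on the Number of Directions in Quantization-Based Multiple-Output Quantile Regression

Claude

*Autonomous unpublished manuscript*

**Abstract**

Charlier et al. (2016) estimate conditional quantile regions of an $m$-dimensional response by quantizing the covariate into $N$ cells and intersecting, in each cell, the quantile halfspaces of $K$ directions. We determine how large $K$ must be for this construction to return the sample halfspace depth regions. We consider a single grid with polynomially many small cells, a fixed rational order, smooth light-tailed elliptical conditional laws, and uniformly oriented directions that do not depend on the data. With $n$ observations, exact recovery requires, up to logarithmic factors,
$$K\ \ge\ \max\big\{N^{1/3}(n/N)^{10(m-1)/9},\ N^{1/2}(n/N)^{(7m-8)/6}\big\}.$$
If the cells are balanced, this many independent uniform directions also suffice, again up to logarithmic factors. For balanced cells and $K$ polynomially between $1$ and $(n/N)^{m-1}$, we further obtain matching bounds on the Hausdorff error. They show that the classical rate $K^{-2/(m-1)}$ breaks down at $K=(n/N)^{(m-1)/3}$.

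## 1 Introduction

The multivariate quantiles of Hallin et al. (2010) are the regression quantiles of Koenker and Bassett (1978), computed with an arbitrary direction $u$ as the vertical axis. Intersecting the resulting halfspaces over all $u$ gives the halfspace depth regions. In a sample, the quantile hyperplane is piecewise constant in $u$, so that finitely many directions produce the depth region exactly. This distinguishes these quantiles from the projection quantiles of Kong and Mizera (2012). Suitable directions can be found by parametric programming (Paindaveine and Šiman, 2012), and Hallin et al. (2015) extended the construction to nonparametric regression through kernel weights.

Charlier et al. (2016), hereafter CPS16, replaced kernel weights with quantization of the covariate. Their approximation and consistency theorems concern one direction at a time. To obtain regions, they intersect the halfspaces associated with a prescribed finite set of directions, namely 360 equispaced ones in their bivariate illustration. It is then natural to ask how much of the connection with depth survives, and how quickly the regions improve when directions are added.

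The closest results we know of concern projection-based approximations. Nagy et al. (2020) gave uniform rates for approximating the population depth with random directions, and Briend et al. (2023) showed that intermediate depths require a number of such directions that is exponential in the dimension. Brunel (2019) established the parametric rate for sample depth regions. On the combinatorial side, Guo et al. (2022) bounded the expected size of the outer depth contours in the plane, and Leroux and Rademacher (2023) bounded the expected number of sample hyperplanes that cut off a given number of points. These works do not measure the set of directions whose quantile hyperplane is a given facet, and we know of no earlier quantitative result on exact recovery from prescribed directions.

The present paper finds the exact-recovery threshold up to logarithmic factors, for a single grid, smooth light-tailed elliptical conditional laws, a rational order and uniformly oriented directions. For a bivariate response and $N=n^{1/3}$ balanced cells, for instance, the threshold is $n^{23/27}$. Section 2 describes the regions and gives the distribution of the smallest set of directions that produces a facet. Section 3 derives the threshold (Section 3.1) and the error made with fewer directions (Section 3.2). Section 4 concludes, and the proofs are given in three appendices.

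## 2 Quantization-based regions with finitely many directions

Throughout, $m\ge2$ and a rational $\alpha\in(0,\frac12)$ are fixed. We write $r=m-1$ and denote by $\sigma$ the uniform probability measure on the unit sphere $\mathcal S$ of $\mathbb R^m$.

### 2.1 The regions considered

Let $(X_i,Y_i)$, $i=1,\dots,n$, be independent copies of $(X,Y)\in\mathbb R^d\times\mathbb R^m$. A grid of $N$ points splits the sample into $N$ cells, according to the grid point nearest to $X_i$. Consider one cell and relabel its responses as $Y_1,\dots,Y_\nu$. With $\rho_\alpha(z)=z(\alpha-\mathbb I_{[z<0]})$, the quantile halfspace in direction $u\in\mathcal S$ is $H_u=\{y:c\cdot y\ge a\}$, where $(a,c)$ minimizes
$$\sum_{i=1}^\nu\rho_\alpha(c\cdot Y_i-a)\quad\text{subject to }u\cdot c=1.\tag{2.1}$$
This is the estimator (3.1) of CPS16, written without choosing a basis of $u^\perp$.

**Definition 2.1.** The quantile region of the cell based on a finite set $U\subset\mathcal S$ is $\hat R_U=\bigcap_{u\in U}H_u$. The depth region $D$ of the cell is the set of points $y$ such that every closed halfspace containing $y$ contains at least $k=\lceil\nu\alpha\rceil$ of its responses.

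We work with the location-scale model of CPS16, with spherical errors.

**Assumption (A)** (i) $Y=M_a(X)+M_b(X)\varepsilon$, where $X$ has compact support and is independent of $\varepsilon$. (ii) The functions $M_a$ and $M_b$ are continuous on this support, and $M_b$ takes its values in the invertible $m\times m$ matrices. (iii) The error $\varepsilon$ has a positive, spherically symmetric, continuously differentiable density $g$, with $g(z)+|\nabla g(z)|\le Ce^{-|z|/C}$ for some $C>0$.

All three simulation models of CPS16 satisfy this assumption.

### 2.2 The directions that produce a facet

Suppose that $D$ has nonempty interior. Each of its facets then lies in the hyperplane through $m$ responses $Y_I=(Y_i)_{i\in I}$. Let $C_I\subset\mathcal S$ be the set of directions for which the halfspace defining this facet solves (2.1). Apart from a null set of directions, $\hat R_U=D$ if and only if $U$ meets every $C_I$; see Lemma A.3. The relevant quantity is therefore
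$$\sigma_{\min}=\min_I\sigma(C_I),$$
where the minimum is over the facets of $D$. We put $\sigma_{\min}=0$ if $D$ has empty interior. Define
$$\lambda_\nu(K)=\nu^{10r/3}K^{-3}+\nu^{(7r-1)/3}K^{-2}.$$
We then have the following result (see Appendix A for the proof).

**Theorem 2.1.** *Let Assumption (A) hold. There exists $\eta_0>0$ and, for every $A>0$, a constant $C$ with the following property. Let $\nu\ge C$ and $1\le K\le\nu^A$. Conditionally on any $\nu$ covariate values that form a set of diameter at most $\eta_0$,*
$$(\log\nu)^{-C}\min\{1,\lambda_\nu(K)\}\ \le\ P[\sigma_{\min}\le1/K]\ \le\ (\log\nu)^{C}\lambda_\nu(K).$$

Informally, the exponents arise as follows. The measure of $C_I$ is about $\nu^{-r}\Delta_I$, where $\Delta_I$ is the $r$-dimensional volume of the simplex $\operatorname{conv}(Y_I)$. The facets that are hard to find are thus those spanned by thin simplices. There are about $\nu^{r/3}$ candidate positions for a facet, and at each of them the simplex must pass within about $\nu^{-1/3}$ of a prescribed point. Under this constraint, it has volume at most $t$ with probability about $t^2(t+\nu^{-1/3})$. Taking $t=\nu^r/K$ gives $\lambda_\nu(K)$.

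## 3 The number of directions needed

We now consider all cells together. Write $\nu_j$, $\hat R_{U,j}$ and $D_j$ for the size and the two regions of the $j$th cell, and let $\bar\nu=n/N$. Both $N$ and $K$ may depend on $n$.

**Assumption (B)** The grid is a function of the covariates and, possibly, of a randomization independent of the data. For some $\kappa>0$, one has $N\le n^{1-\kappa}$. With probability tending to one, each cell holds at most $n^{1-\kappa}$ observations, whose covariates form a set of diameter at most $\eta_0$.

**Assumption (B)′** Assumption (B) holds and, for some $C$, with probability tending to one, $(\log n)^{-C}\le\nu_j/\bar\nu\le(\log n)^C$ for all $j$.

By Chernoff's bound, both assumptions hold for deterministic grids with $N$ of order $n^\gamma$, $0<\gamma<1$, whose cells have vanishing diameters and probabilities of order $1/N$. The optimal grids of a covariate that is uniform on an interval, as in the simulations of CPS16, are an example.

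A *design* of size $K$ is a collection $U$ of $K$ random directions, independent of the data and of the grid, each of which has distribution $\sigma$. The dependence between the directions is arbitrary, so that any fixed set of directions becomes a design after a uniform random rotation. A design is *standard* if its directions are independent, or if $m=2$ and they are equispaced.

### 3.1 Exact recovery

Let
$$K^*=\max\big\{N^{1/3}\bar\nu^{10r/9},\ N^{1/2}\bar\nu^{(7r-1)/6}\big\}.$$
Our main result is the following (see Appendix B for the proof).

**Theorem 3.1.** *Let Assumptions (A) and (B) hold. There is a constant $C$ such that, as $n\to\infty$:*

*(i) for any design of size $K\le K^*(\log n)^{-C}$, with probability tending to one, $\hat R_{U,j}\ne D_j$ for some cell with $\nu_j\ge\bar\nu/2$;*

*(ii) under Assumption (B)′, for a standard design of size $K\ge K^*(\log n)^C$, with probability tending to one, $\hat R_{U,j}=D_j$ for all $j$.*

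The first term in $K^*$ is the larger one exactly when $N\le\bar\nu^{(4-m)/3}$. It can therefore dominate only for $m=2$ and $m=3$. Part (i) does not require balanced cells, so that no grid satisfying Assumption (B) can lower the threshold.

Nor can a careful arrangement of the directions. Rotating $U$ is equivalent to rotating the responses, and this preserves Assumption (A). For any sequence of deterministic sets of directions of the size in (i), there is consequently a sequence of rotations of the responses under which recovery fails with probability tending to one. If $M_a=0$ and $M_b$ is scalar, no rotation is needed.

### 3.2 The error made with fewer directions

Let $d_H$ denote the Hausdorff distance, and put
$$e_n(K)=K^{-2/r}+\bar\nu^{-1/2}K^{-1/(2r)}.$$
The next result is proved in Appendix C.

**Theorem 3.2.** *Let Assumptions (A) and (B)′ hold, and let $n^{\kappa'}\le K\le n^{-\kappa'}\bar\nu^{r}$ for some $\kappa'>0$. There is a constant $C$ such that, with probability tending to one:*

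*(i) for any design of size $K$, $\ \max_jd_H(\hat R_{U,j},D_j)\ge(\log n)^{-C}e_n(K)$;*

*(ii) for a standard design of size $K$, $\ \max_jd_H(\hat R_{U,j},D_j)\le(\log n)^{C}e_n(K)$.*

The term $K^{-2/r}$ is the classical rate for approximating a convex body with $K$ halfspaces (Dudley, 1974). It governs the error only up to $K=\bar\nu^{r/3}$, after which the exponent of $K$ is divided by four.

Exactness is a much stronger requirement than statistical accuracy. Up to logarithmic factors, the error in Theorem 3.2 falls to the sampling scale $\bar\nu^{-1/2}$ at $K=\bar\nu^{r/4}$, and not before.

## 4 Summary

Under the assumptions above, we identified how many data-independent directions the quantization-based regions need in order to coincide with the depth regions. We also obtained their error when $K$ is polynomially between $1$ and $\bar\nu^{r}$.

All bounds are sharp only up to powers of $\log n$, and we have not determined the size of the error for $K$ between $\bar\nu^r$ and $K^*$. The results concern a single grid, not the bootstrap average of CPS16, which is not designed to equal a sample depth region. Finally, we have not verified Assumptions (B) and (B)′ for the stochastic gradient grids used there.

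## A Proof of Theorem 2.1

We condition on the covariates, so that $Y_1,\dots,Y_\nu$ are independent, with densities $f_1,\dots,f_\nu$, and almost surely in general position. Put
$$h=\nu^{-1/3},\qquad L=(\log\nu)^2.$$
The positive constants $c,C$ may change from line to line and do not depend on $\nu$ or on the covariates. We always take $\nu$ large. We write $x\lesssim y$ for $x\le L^Cy$, and call a quantity *negligible* if it is $O(e^{-cL})$. A negligible quantity remains so when multiplied by a power of $\nu$.

A pair $(v,a)\in\mathcal S\times\mathbb R$ stands for the oriented hyperplane $\{v\cdot x=a\}$, and $x$ is *below* it if $v\cdot x<a$. We denote balls by $B(x,R)$, and set
$$F(v,a)=\frac1\nu\sum_iP[v\cdot Y_i<a],\qquad\psi(v,y)=F(v,v\cdot y),\qquad Z(v,y)=\#\{i:v\cdot Y_i<v\cdot y\}.$$

The proof requires several lemmas. The first three are preparatory.

**Lemma A.1.** *If $\eta_0$ is small enough, the following hold.*

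*(i) One has $f_i(x)\le Ce^{-|x|/C}$. On any fixed bounded set, $f_i\ge c$ and $c\le\partial_aF\le C$.*

*(ii) There is a point $o$, with $|o|\le C$, such that $\psi(w,y)\ge\alpha+c$ for all $w\in\mathcal S$ and $y\in B(o,c)$.*

*(iii) There is a $C$-Lipschitz map $b:\mathcal S\to B(0,C)$ with $\psi(v,b(v))=\alpha$ and the following property. For $y$ in a fixed bounded set, $e=y-b(v)$ and $\theta=|w-v|$,*
$$\psi(w,y)-\psi(v,y)=g_1\theta^2+g_2\,(w-v)\cdot e+O(\theta|v\cdot e|),\qquad g_1,g_2\in[c,C].\tag{A.1}$$

**Proof.** Part (i) is immediate from Assumption (A). The distribution function $\Phi$ of a coordinate of $\varepsilon$ is $C^2$, with $\Phi'>0$, and
$$F(v,a)=\frac1\nu\sum_i\Phi\Big(\frac{a-v\cdot M_a(X_i)}{|M_b(X_i)^\top v|}\Big),\qquad v\ne0.$$
Define the positively homogeneous function $q$ by $F(v,q(v))=\alpha$. If all covariates equal $x$, then $q(v)=v\cdot M_a(x)+\Phi^{-1}(\alpha)|M_b(x)^\top v|$. Since $\Phi^{-1}(\alpha)<0$, the restriction of $-\nabla^2q(v)$ to $v^\perp$ then has its eigenvalues in $[c,C]$ for $v\in\mathcal S$. By uniform continuity and the implicit function theorem, this remains true for small $\eta_0$.

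Let $b=\nabla q$, and let $w(s)$ be a unit-speed great circle starting at $v$. The function $G(s)=w(s)\cdot b(v)-q(w(s))$ satisfies $G(0)=G'(0)=0$ and $G''+G\in[c,C]$. Writing $G(s)=\int_0^s\sin(s-s')(G''+G)(s')\,ds'$ for $s\le\pi$ gives
$$c|w-v|^2\le w\cdot b(v)-q(w)\le C|w-v|^2.$$
Part (ii) follows with $o=(b(v)+b(-v))/2$, for any fixed $v$. We also obtain $\psi(w,b(v))=\alpha+g_1\theta^2$.

Finally, $\psi(w,y)=\psi(w,b(v))+\bar g_w\,w\cdot e$, where $\bar g_w=\int_0^1\partial_aF(w,w\cdot(b(v)+se))\,ds$ belongs to $[c,C]$ and is Lipschitz in $w$. Subtracting the same identity for $w=v$ yields (A.1). $\square$

Let $\mu(W)=\sum_iP[Y_i\in W]$. Denote by $\mathcal G$ the event that all $|Y_i|\le L$ and that
$$|\#\{i:Y_i\in W\}-\mu(W)|\le\sqrt{L\mu(W)}+L$$
for every intersection $W$ of at most $2m$ open or closed halfspaces.

**Lemma A.2.** *The probability of $\mathcal G^c$ is negligible. On $\mathcal G$, for $y$ and $a\le a'$ in fixed bounded sets, and with $\theta=|w-v|$,*
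$$c\nu(a'-a)-CL\le\#\{i:a\le v\cdot Y_i<a'\}\le C\nu(a'-a)+CL,\tag{A.2}$$
$$\#\{i:Y_i\text{ is below exactly one of }(v,v\cdot y),\,(w,w\cdot y)\}\le C\nu\theta+CL,\tag{A.3}$$
$$|Z(w,y)-Z(v,y)-\nu\{\psi(w,y)-\psi(v,y)\}|\le C\sqrt{L\nu\theta}+CL.\tag{A.4}$$

**Proof.** Lemma A.1(i) handles $\max_i|Y_i|$. Rounding normals and offsets to a mesh $\nu^{-2}$ brackets each $W\cap B(0,L)$ between two sets from a family of polynomial size, whose $\mu$-measures differ by at most one. For each set of this family, Bernstein's inequality shows that a deviation exceeding $(\sqrt{L\mu}+L)/4$ has negligible probability. This proves the first claim.

The slab in (A.2) has $\mu$-measure of order $\nu(a'-a)$. The two wedges involved in (A.3) and (A.4) lie in $\{x:|v\cdot(x-y)|\le\theta|x-y|\}$, whose $\mu$-measure is at most $C\nu\theta$. $\square$

We use a standard description of depth regions. For data in general position, a region of depth at least $k$ with nonempty interior is the intersection of the closed halfspaces whose boundary contains $m$ observations and whose complement contains exactly $k-1$; see Hallin et al. (2010, Section 4) and Fojtík et al. (2022, Section 1.1). We orient facets by their inner normals.

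The facet spanned by $Y_I$ is contained in $\operatorname{conv}(Y_I)$. Indeed, a small rotation of its hyperplane about a point outside this simplex puts all of $Y_I$ strictly above, which shows that this point has depth at most $k-1$.

**Lemma A.3.** *(i) The hyperplane $(v,a)$ solves (2.1), after rescaling, if and only if there are weights $p_i\in[0,1]$, equal to $1$ below it and to $0$ strictly above it, such that*
$$\sum_ip_i=\nu\alpha,\qquad u=S/|S|,\quad\text{where }S=\sum_i(\alpha-p_i)Y_i.\tag{A.5}$$
*On $\mathcal G$, one then has $c\nu\le v\cdot S\le|S|\le\nu L$.*

*(ii) For $u$ outside a $\sigma$-null set, the solution is unique, between $k-m$ and $k-1$ responses are below it, and $D\subset H_u$. Call such directions regular. If $D$ has nonempty interior and $U$ is a finite set of regular directions, then $\hat R_U=D$ if and only if $U$ meets every $C_I$.*

*(iii) On $\mathcal G$, each facet satisfies $\nu^{-r}\Delta_I\lesssim\sigma(C_I)\lesssim\nu^{-r}\Delta_I$.*

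**Proof.** (i) As in Hallin et al. (2010, Section 3.1), the subgradient condition for (2.1) is the existence of such weights with $\sum_ip_i=\nu\alpha$ and $S\in\mathbb Ru$. Moreover,
$$v\cdot S=\sum_i(\alpha-p_i)(v\cdot Y_i-a)=\sum_i\rho_\alpha(v\cdot Y_i-a)>0,$$
so that $u\cdot v>0$ amounts to $u=S/|S|$. On $\mathcal G$, at least half of the responses are at distance at least $c$ from any given hyperplane, whence $v\cdot S\ge c\nu$.

(ii) The vectors $S$ for which fewer than $m$ weights lie in $(0,1)$ belong to finitely many affine subspaces of dimension at most $m-2$. Their directions form a null set. For any other direction, exactly $m$ weights lie in $(0,1)$, and the number $j$ of responses below the hyperplane satisfies $j<\nu\alpha<j+m$. This gives $k-m\le j\le k-1$, hence $D\subset H_u$.

Any $(a',c')$ with $u\cdot c'=1$ has objective value at least $\sum_i(\alpha-p_i)(c'\cdot Y_i-a')=|S|$, which is the minimum. Equality forces its hyperplane through the same $m$ responses, which proves uniqueness. The last claim holds because a finite description of a full-dimensional polytope by halfspaces must include all of its facets.

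(iii) For a facet, the weights of $Y_I$ sum to $\tau=\nu\alpha-k+1$. Since $\alpha$ is rational, $\tau\in[c,1]$. Thus $S$ ranges over a translate of $-\tau\operatorname{conv}(Y_I)$. The solid angle of this simplex is the integral of $(v\cdot S)|S|^{-m}$ over it, and (i) gives the result. $\square$

We need a relaxed notion of facet that is stable under the deletion of a few responses. A *flag* is a pair $(v,y)\in\mathcal S\times\mathbb R^m$, and its hyperplane is $(v,v\cdot y)$. For a subsample $\omega$ with counts $Z_\omega$, the flag is *$s$-tight* if
$$Z_\omega(v,y)\le k+s\qquad\text{and}\qquad Z_\omega(w,y)\ge k-s\ \text{ for all }w\in\mathcal S.$$
Here $s$ is always a fixed integer. Adding or deleting $j$ responses turns an $s$-tight flag into an $(s+j)$-tight one. A point of a facet of $D$ forms, with the normal of that facet, an $m$-tight flag for the full sample. We call a flag *localized* if $|y-b(v)|\le Lh$.

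Below, $D'$ denotes the region of depth at least $k'\in\{k-1,k\}$ of a subsample obtained by deleting a fixed set of at most $m$ indices. This includes the case $D'=D$. The next lemma uses the familiar cube-root balance between a parabola and a random fluctuation (Groeneboom, 1989; Kim and Pollard, 1990).

**Lemma A.4.** *On $\mathcal G$, every $s$-tight flag of the full sample is localized. Moreover, $B(o,c)\subset D'\subset B(0,C)$, and the facets of $D'$ whose normals belong to a given set of diameter $h$ have total area $\lesssim h^r$.*

**Proof.** On $\mathcal G$, $|Z/\nu-\psi|\le C\sqrt{L/\nu}$. Tightness therefore implies $\psi(w,y)\ge\alpha/2$ for all $w$, so that $|y|\le C$. With $e=y-b(v)$, it also implies $|v\cdot e|\le C\sqrt{L/\nu}\le h$.

Let $e_\perp$ be the component of $e$ orthogonal to $v$. Tilt $v$ towards $-e_\perp$ to obtain $w$ with $|w-v|=h$. Since $Z(w,y)-Z(v,y)\ge-2s$, (A.4) and (A.1) give
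$$-C\sqrt L\,h^2\le\psi(w,y)-\psi(v,y)\le Ch^2-ch|e_\perp|.$$
Hence $|e|\le C\sqrt L\,h\le Lh$.

The same bound on $|Z/\nu-\psi|$, together with Lemma A.1, gives the two inclusions. The flags of the facets of $D'$ are $(2m+1)$-tight for the full sample, hence localized. The facets in the last claim therefore lie in a ball of radius $CLh$. Monotonicity of the surface area of convex bodies bounds their total area by $C(Lh)^r$. $\square$

Partition $\mathcal S$ into the Voronoi cells of a maximal $1/(2\nu)$-separated set. A *box* is the product of one of these cells with an interval $[i/\nu,(i+1)/\nu)$. Each box has measure at most $C\nu^{-m}$, and a set of diameter $\delta\ge1/\nu$ meets at most $C(\nu\delta)^m$ boxes.

Let $\mathcal B_s(\omega)$ be the set of boxes that contain the hyperplane of a localized $s$-tight flag of $\omega$. For the full sample, we simply write $\mathcal B_s$. Only $O(\nu^m)$ boxes can occur.

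Call a localized flag *sharp* if $|Z(v,y)-k|\le s$ and
$$Z(w,y)\ge k+L^{-2}\sqrt{\nu\theta}\qquad\text{whenever }L^8/\nu\le\theta=|w-v|\le1/4.\tag{A.6}$$
The next proof makes a tight flag sharp through a change of measure of bounded cost. A similar device is used to move boundaries in persistence problems; see Aurzada and Dereich (2013).

**Lemma A.5.** *For fixed $s\ge m$, one has $E|\mathcal B_s|\lesssim\nu^{r/3}$. Moreover, the probability that $\mathcal G$ holds and a sharp flag exists is at least $L^{-C}$.*

**Proof.** Let $T$ be the number of boxes that contain the hyperplane of a sharp flag.

*Step 1: on $\mathcal G$, $T\lesssim\nu^{r/3}$.* Split the localized flags into $\lesssim h^{-r}$ groups, within each of which $|v-v'|\le h$ and $|y-y'|\le L^{-3}h$. Take two sharp flags in one group, and suppose that $\theta=|v-v'|\ge L^8/\nu$. Then
$$Z(v',y)-Z(v',y')\ge L^{-2}\sqrt{\nu\theta}-s\ge L^2-s.$$
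By (A.2), $v'\cdot(y-y')\ge cL^{-2}\sqrt{\theta/\nu}$. The same bound holds for $v\cdot(y'-y)$. Adding the two gives $\theta|y-y'|\ge cL^{-2}\sqrt{\theta/\nu}$. Since $\theta\le h$, this implies $|y-y'|\ge cL^{-2}h$, a contradiction.

Hence $\theta<L^8/\nu$. Now (A.3) gives $|Z(v',y)-Z(v',y')|\lesssim1$, and (A.2) then yields $|v\cdot y-v'\cdot y'|\lesssim1/\nu$. The sharp flags of one group therefore occupy $\lesssim1$ boxes.

*Step 2: a modified sample.* Fix a box $\beta$ that can occur, and a point $(v_0,a_0)\in\beta$. Put $z(x)=v_0\cdot x-a_0$, $R=3+\sup|b|$ and $\Omega=B(3Rv_0,1)$. Define
$$\varphi(x)=\frac{\mathbb I_{[|x|\le R,\ z(x)\ge L/\nu]}}{L\sqrt{\nu z(x)}},\qquad\bar\varphi=\int\varphi,\qquad f_i'=f_i+\varphi-\frac{\bar\varphi}{|\Omega|}\mathbb I_\Omega .$$
Then $\varphi\le L^{-3/2}$, $\bar\varphi\le CL^{-1}\nu^{-1/2}$ and $\nu\int\varphi^2\le CL^{-2}\log\nu$. In particular, the $f_i'$ are densities. Let $P'$ be their product law.

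The functions $\zeta_i=(f_i'-f_i)/f_i$ are bounded by $C/L$, and both $\sum_iE'\zeta_i(Y_i)$ and $\sum_iE'\zeta_i(Y_i)^2$ are at most $CL^{-3/2}$. Since $\log(dP'/dP)\le\sum_i\zeta_i(Y_i)$, Bernstein's inequality gives, for every event $\mathcal E$,
$$P'[\mathcal E]\le3P[\mathcal E]+O(e^{-cL}).\tag{A.7}$$

A sample from $P'$ can be obtained from the original one as follows. Independently for each $Y_i\in\Omega$, with probability $\bar\varphi/(|\Omega|f_i(Y_i))$, replace $Y_i$ with a draw from the density $\varphi/\bar\varphi$.

*Step 3: the modification makes a tight flag sharp.* Fix an original sample in $\mathcal G$ for which $\beta\in\mathcal B_s$, and a corresponding flag $(v,y)$. The ball $\Omega$ is strictly above every $(w,w\cdot y)$ with $|w-v|\le1/4$, so that none of these counts $Z(w,y)$ decreases. The support of $\varphi$ is strictly above $(v,v\cdot y)$, so that $Z(v,y)$ is unchanged.

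For dyadic $\theta_0\in[L^8/(2\nu),1/4]$, and for $e_0$ in a $1/4$-net of the unit sphere of $v^\perp$, let
$$W=\{x:|x-y|\le2,\ \ e_0\cdot(x-y)\ge3/2,\ \ \theta_0/4\le v\cdot(x-y)\le\theta_0/2\}.$$
The ball $\Omega$ holds at least $c\nu$ responses. The number of responses moved into $W$ is thus a sum of independent indicators with mean at least $c\nu\int_W\varphi\ge cL^{-1}\sqrt{\nu\theta_0}\ge cL^3$. By Chernoff's bound, with probability at least $1/2$, each of these $O(\log\nu)$ sets receives at least half of its mean.

Any $w$ in (A.6) can be written as $(1-\theta^2/2)v-\theta(1-\theta^2/4)^{1/2}e$, with $e$ a unit vector in $v^\perp$. If $\theta_0\le\theta<2\theta_0$ and $|e-e_0|\le1/4$, then $W$ is below $(w,w\cdot y)$. The new count is therefore at least $k-s+cL^{-1}\sqrt{\nu\theta}$, and the flag is sharp in the modified sample.

*Step 4: conclusion.* Apply (A.7) to the event that $\beta$ contains the hyperplane of a sharp flag, and sum over $\beta$. This gives $E|\mathcal B_s|\le6ET+1$, and the first claim follows from Step 1.

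On $\mathcal G$, the boundary of $D$ has area at least $c$, so that Lemma A.4 gives $|\mathcal B_s|\gtrsim\nu^{r/3}$. Consequently, $E[T\mathbb I_{\mathcal G}]\gtrsim\nu^{r/3}$. Since $T\lesssim\nu^{r/3}$ on $\mathcal G$, the second claim follows. $\square$

We now turn to thin simplices. Put
$$\chi(t)=\nu^{r/3}t^2(t+h),\qquad\text{so that}\quad\chi(\nu^r/K)=\lambda_\nu(K).$$
We use the affine Blaschke–Petkantschin formula (Schneider and Weil, 2008, Theorem 7.2.7). It states that, for measurable $G\ge0$,
$$\int_{(\mathbb R^m)^m}G\,dx=c_m\int_{\mathcal S\times\mathbb R}\int_{\{v\cdot x=a\}^m}G\,\Delta\ dx\,dv\,da,\tag{A.8}$$
where $\Delta$ is the $r$-volume of the simplex spanned by the $m$ points.

**Lemma A.6.** *For $t>0$, the expected number of facets of $D'$ with $\Delta_I\le t$, counted on $\mathcal G$, is $\lesssim\chi(t)$. For all facets, the corresponding bound is $\lesssim\nu^{r/3}$. For facets whose hyperplane is within $t/\nu$ of a further response of the subsample, it is $\lesssim t\nu^{r/3}$.*

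**Proof.** Let $\mathcal E(I,\beta,t)$ be the event that the points $Y_I$ lie in $B(0,L)$ and on a hyperplane $(v,a)\in\beta$, that $\Delta_I\le t$, and that $\operatorname{conv}(Y_I)$ meets $B(b(v),Lh)$. We claim that
$$P[\mathcal E(I,\beta,t)]\lesssim\nu^{-m}t^2(t+h).\tag{A.9}$$

Within a hyperplane, write the points as $x_0,x_0+s_1,\dots,x_0+s_r$, with $|s_i|\le2L$. The shapes $(s_1,\dots,s_r)$ with $\Delta\le t$ have measure $\lesssim t$. Indeed, $s_r$ must lie in a slab of width $Ct/V$, where $V$ is the product, over $i<r$, of the distance from $s_i$ to the span of its predecessors. These spans have codimension at least two in $\mathbb R^r$, so that the integral of $1/V$ is $\lesssim1$.

For each shape, the admissible $x_0$ lie in the $Lh$-neighbourhood of a simplex of volume at most $t$ and diameter at most $2L$. This neighbourhood has volume $\lesssim t+h$. The factor $\Delta\le t$ in (A.8) now gives (A.9).

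On $\mathcal G$, a facet spanned by $Y_I$ with $\Delta_I\le t$ implies $\mathcal E(I,\beta,t)$ for some $\beta\in\mathcal B_{4m}(\omega)$, where $\omega$ is the subsample with $Y_I$ also deleted. This set of boxes is independent of $Y_I$. It is contained in $\mathcal B_{6m}$, so that its expected size is $\lesssim\nu^{r/3}$ by Lemma A.5. Summing (A.9) over boxes and over $I$ proves the first claim. The second follows because $\Delta_I\le CL^r$ on $\mathcal G$.

For the third claim, delete the further response $Y_i$ as well. Given all other responses, it is within $t/\nu$ of the hyperplane with probability at most $Ct/\nu$. It remains to sum over $i$. $\square$

The converse is the main step of the proof.

**Lemma A.7.** *Fix $A>0$. If $\nu^{-A}\le\chi(t)\le1$, then the probability that $\mathcal G$ holds and that $D$ has a facet with $\Delta_I\le t$ is $\gtrsim\chi(t)$.*

**Proof.** For a set $I$ of $m$ indices, let $\omega_I$ be the sample without $Y_I$, and let $D'$ be its region of depth at least $k-1$. Let $M$ be a power of $L$, to be fixed in Step 1.

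Call $v\in\mathcal S$ *light* if at most $M$ boxes of $\mathcal B_{2m}(\omega_I)$ contain a hyperplane with normal within $h$ of $v$. Call $(v,a)$ *receptive* if

- $v$ is light;
- exactly $k-1$ points of $\omega_I$ are below $(v,a)$;
- the hyperplane contains a segment of length $h/M^2$ lying in the interior of $D'$.

These notions depend on $\omega_I$ only.

*Step 1: $D'$ has many well-behaved facets.* Call a facet of $D'$, spanned by $Y_J$, *nice* if

- its area is at least $h^r/M$;
- $\Delta_J\ge1/M$;
- no other point of $\omega_I$ is within $1/(M\nu)$ of its hyperplane;
- every direction within $h$ of its normal is light.

By Lemmas A.4 and A.6, the facets violating one of the first three conditions have expected total area $\lesssim1/M$ on $\mathcal G$. For the fourth condition, partition $\mathcal S$ into the Voronoi cells of a maximal $h/2$-separated set. Each box is within $2h$ of a bounded number of these cells. The offending normals thus lie in at most $C|\mathcal B_{2m}(\omega_I)|/M$ of them, and Lemmas A.4 and A.5 again give expected area $\lesssim1/M$.

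The implied powers of $L$ do not depend on $M$. On $\mathcal G$, the boundary of $D'$ has area at least $c$, and each facet has area $\lesssim h^r$. By Markov's inequality, we can therefore fix $M\ge L$ so that, with probability at least $1/2$, the event $\mathcal G$ holds, there are $\gtrsim\nu^{r/3}$ nice facets, and
$$|\mathcal B_{4m}(\omega_I)|\le M\nu^{r/3}.\tag{A.10}$$
From now on, powers of $M$ are absorbed in $\lesssim$.

*Step 2: each nice facet yields receptive hyperplanes of measure $\gtrsim\nu^{-m}$.* Let $(v_0,a_0)$ be its hyperplane, which has $k-2$ points of $\omega_I$ below it. The barycentric coordinates $\ell_j$, $j\in J$, are nonnegative on the facet. For some $j_0$, the part $F_0$ of the facet where $\ell_{j_0}\ge1/m$ has area at least $h^r/(mM)$, hence diameter at least $ch/M$.

Put $\eta=1/(L^mM^2\nu)$. Choose $\xi_{j_0}\in[-2\eta,-\eta]$ and $\xi_j\in(0,\eta/(2m)]$ for $j\ne j_0$. Since $\Delta_J\ge1/M$, the gradient $\gamma\in v_0^\perp$ of $\sum_j\xi_j\ell_j$ has norm at most $C\eta L^{r-1}M$. Let $v=\gamma+(1-|\gamma|^2)^{1/2}v_0$, and choose $a$ so that $v\cdot Y_j-a=\xi_j$ for all $j\in J$.

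On $B(0,L)$, the functions $v\cdot x-a$ and $v_0\cdot x-a_0$ differ by at most $C\eta L^rM\le1/(3M\nu)$. The points of $\omega_I$ other than $Y_J$ therefore keep their sides. Among $Y_J$, only $Y_{j_0}$ is below $(v,a)$, so that exactly $k-1$ points are below. Moreover, $v$ is light.

The function $v\cdot x-a$ takes its values in $[-2\eta,0)$ on $F_0$, and is at least $c$ at $o$. For $y\in F_0$, the segment from $o$ to $y$ thus crosses the hyperplane at an interior point of $D'$ within $C\eta$ of $y$. By convexity, $(v,a)$ is receptive.

The map $(v,a)\mapsto(v\cdot Y_j-a)_{j\in J}$ is $CL$-Lipschitz, so that these hyperplanes have measure at least $c(\eta/L)^m\gtrsim\nu^{-m}$. Different nice facets give disjoint families, because $Y_J$ consists of the $m$ points of $\omega_I$ closest to the new hyperplane.

We conclude that, with probability at least $1/2$, the subsample $\omega_I$ satisfies (A.10) and $D'\subset B(0,C)$, and its receptive hyperplanes have measure $\gtrsim\nu^{r/3-m}$.

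*Step 3: the first moment.* Suppose that the points $Y_I$ lie on a receptive hyperplane and that $\operatorname{conv}(Y_I)$ meets the corresponding segment. Every closed halfspace containing a point of $\operatorname{conv}(Y_I)\cap D'$ contains at least $k-1$ points of $\omega_I$ and at least one point of $Y_I$. This $r$-dimensional set is therefore contained in $D$. Only $k-1$ responses are below the hyperplane, so that $Y_I$ spans a facet of $D$.

Call the simplex *slim* if $\Delta_I\le t$ and each of its faces with $r$ vertices has $(r-1)$-volume at least $c_0$. Here $c_0$ is a small constant depending on $m$, and a point has $0$-volume one.

Identify the hyperplane with $\mathbb R^r$, with the segment along the last axis, and use the variables $x_0,s_1,\dots,s_r$ from the proof of Lemma A.6. Take $s_1,\dots,s_{r-1}$ in small fixed neighbourhoods of the first $r-1$ basis vectors. Take $s_r$ so that its projection on their span is in a small fixed neighbourhood of the centroid of $0,s_1,\dots,s_{r-1}$, and so that $\Delta\in[t/2,t]$. For $r=1$, this just means $|s_1|\in[t/2,t]$.

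These shapes are slim and have measure at least $ct$. Their projections along the last axis have $(r-1)$-volume at least $c$. For each of them, the values of $x_0$ for which the simplex meets the segment thus have volume at least $c(t+h/M^2)$. All vertices remain in a fixed bounded set, on which $f_i\ge c$.

Let $\mathcal A_I$ be the event that (A.10) holds and that $Y_I$ is a slim simplex spanning a facet of $D$ with a light normal. Conditioning on $\omega_I$ and using (A.8), we obtain $P[\mathcal A_I]\gtrsim\nu^{r/3-m}t^2(t+h)$. Since $P[\mathcal G^c]$ is negligible and $\chi(t)\ge\nu^{-A}$, the variable $Q=\mathbb I_{\mathcal G}\sum_I\mathbb I_{\mathcal A_I}$ satisfies
$$EQ\gtrsim\chi(t).\tag{A.11}$$

*Step 4: the second moment.* First consider pairs of facets whose normals are within $h$ of each other. On $\mathcal G\cap\mathcal A_I$, the hyperplanes of all facets of $D$ belong to boxes of $\mathcal B_{2m}(\omega_I)$. By lightness, those with normal within $h$ of the normal of facet $I$ occupy at most $M$ boxes. Inside $B(0,L)$, the hyperplanes of one box lie in a slab of width $CL/\nu$, which holds $\lesssim1$ responses by (A.2). Each box thus accounts for $\lesssim1$ facets, and these pairs contribute $\lesssim EQ$ to $EQ^2$.

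For the remaining pairs $I\neq J$, condition on the sample $\omega$ from which $Y_I$ and $Y_J$ are deleted. On $\mathcal G\cap\mathcal A_I\cap\mathcal A_J$, both hyperplanes belong to boxes of $\mathcal B_{3m}(\omega)$. This set is contained in $\mathcal B_{4m}(\omega_I)$. By (A.10), we may therefore restrict attention to those $\omega$ for which there are $\lesssim\nu^{2r/3}$ pairs of boxes $(\beta,\beta')$ to consider.

If $I$ and $J$ are disjoint, independence and (A.9) bound the probability for each pair of boxes by $\lesssim\nu^{-2m}t^4(t+h)^2$. The total contribution is $\lesssim\chi(t)^2$.

Now let $|I\cap J|=j\in\{1,\dots,m-1\}$. The normals satisfy $|v-v'|>h$. A common vertex $x$ satisfies $(v+v')\cdot(o-x)\ge c$, whence $|v+v'|\ge c/L$. The sine of the angle between $v$ and $v'$, namely $|v-v'||v+v'|/2$, is therefore $\gtrsim h$. Inside $B(0,L)$, the slabs of $\beta$ and $\beta'$ each have volume $\lesssim\nu^{-1}$, and their intersection has volume $\lesssim\nu^{-2}h^{-1}$.

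Pick $i\in I\setminus J$ and $i'\in J\setminus I$, and fix all the other vertices. Let $\Pi$ be the affine hull of $Y_{I\setminus\{i\}}$, which has codimension two, and let $x$ be the difference between $Y_i$ and its projection on $\Pi$. Slimness gives $|x|\le Ct$.

The facet normal is orthogonal to $\Pi$ and to $x$, and is within $1/\nu$ of a fixed normal $v_\beta$ from $\beta$. Hence $|v_\beta\cdot x|\le Ct/\nu$, and the component of $v_\beta$ orthogonal to $\Pi$ has norm at least $1/2$. This confines $Y_i$ to a set of volume $\lesssim t^2/\nu$. The same holds for $Y_{i'}$.

The probability for one pair of boxes is therefore
$$\lesssim(\nu^{-2}h^{-1})^j\,\nu^{-2(m-1-j)}\,(t^2/\nu)^2=\nu^{-2m}h^{-j}t^4.$$
There are at most $C\nu^{2m-j}$ such pairs $(I,J)$. Since $(\nu h)^{-1}=h^2$, they contribute $\lesssim\nu^{2r/3}t^4h^{2j}\le\chi(t)^2$.

Altogether, $EQ^2\lesssim EQ+\chi(t)^2$. By (A.11) and the Cauchy–Schwarz inequality, $P[Q>0]\ge(EQ)^2/EQ^2\gtrsim\chi(t)$. $\square$

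We can now prove Theorem 2.1.

**Proof of Theorem 2.1.** By Lemma A.3(iii), on $\mathcal G$, the event $\sigma_{\min}\le1/K$ implies that some facet has $\Delta_I\le L^C\nu^r/K$. Lemma A.6 gives the upper bound, since $P[\mathcal G^c]$ is negligible and $\lambda_\nu(K)\ge\nu^{-3A}$.

Conversely, on $\mathcal G$, a facet with $\Delta_I\le L^{-C}\nu^r/K$ forces $\sigma_{\min}\le1/K$. The lower bound follows from Lemma A.7, applied with the smaller of this value and $\chi^{-1}(1)$. $\square$

## B Proof of Theorem 3.1

Condition on covariates and a grid for which the properties in Assumption (B), or (B)′ for part (ii), hold. The cells are then independent. In all cells considered below, $\log\nu_j$ is of order $\log n$, so that $\mathcal G$ holds in all of them with probability tending to one. Almost surely, all directions of the design are regular in all these cells. Let $\ell=(\log n)^{C_1}$, with $C_1$ large.

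**Proof of Theorem 3.1.** By the definition of $K^*$, one has $1/N\le\lambda_{\bar\nu}(K^*)\le2/N$.

(i) Put $K_1=K^*/\ell$. Both exponents of $\nu$ in $\lambda_\nu$ exceed one. For a cell with $\nu_j\ge\bar\nu/2$, it follows that
$$\lambda_{\nu_j}(K_1)\ge c\,\frac{\nu_j}{\bar\nu}\,\lambda_{\bar\nu}(K_1)\ge c\,\ell^2\,\frac{\nu_j}n.$$
The last quantity is at most one, because $\nu_j\le n^{1-\kappa}$. These cells hold at least $n/2$ observations in total. By Theorem 2.1, their probabilities of having $\sigma_{\min}\le1/K_1$ sum to at least $c\ell^2(\log n)^{-C}$, which diverges if $C_1$ is large.

By independence, with probability tending to one, one of these cells has a facet with $\sigma(C_I)\le1/K_1$. Given the data, $U$ meets this set with probability at most $K/K_1$. This tends to zero if $K\le K_1/\log n$, and Lemma A.3(ii) yields the result.

(ii) Put $K_2=\ell K^*$. By Theorem 2.1 and Assumption (B)′, the probability that some cell has $\sigma_{\min}\le1/K_2$ is at most $(\log n)^C\ell^{-2}$. This tends to zero if $C_1$ is large.

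Suppose that no cell has this property, and let $K\ge K_2(\log n)^2$. There are at most $n^m$ facets in total. Independent directions therefore miss some $C_I$ with probability at most $n^me^{-(\log n)^2}$, which tends to zero. For $m=2$, each $C_I$ is an arc of measure larger than $1/K$, so that equispaced directions meet it. Lemma A.3(ii) again yields the result. $\square$

## C Proof of Theorem 3.2

We return to one cell and to the notation of Appendix A. Put $\epsilon(\theta)=\theta^2+\sqrt{\theta/\nu}$. The proof requires two deterministic lemmas, in which $\nu^{-1+\gamma_0}\le\delta\le\nu^{-\gamma_0}$ for some fixed $\gamma_0>0$.

**Lemma C.1.** *Suppose that $\mathcal G$ holds and that a sharp flag exists, with $s=m$. Then there is a set $V\subset\mathcal S$ with $\sigma(V)\lesssim\delta^r$ such that $d_H(\hat R_U,D)\gtrsim\epsilon(\delta)$ for every finite set $U$ of regular directions that avoids $V$.*

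**Proof.** Let $(v,y)$ be the sharp flag, and let $V$ be the set of regular directions whose quantile hyperplane $(w,a)$ satisfies $|w-v|\le\delta$.

For such a hyperplane, (A.3) shows that the sets of responses below $(w,w\cdot y)$ and below $(v,v\cdot y)$ differ by $\lesssim\nu\delta$ points. In particular, $|Z(w,y)-k|\lesssim\nu\delta$. The sets of responses below $(w,a)$ and below $(w,w\cdot y)$ are nested, so that they too differ by $\lesssim\nu\delta$ points.

The weights in (A.5) for any two directions in $V$ therefore differ at $\lesssim\nu\delta$ indices. Hence $|S-S'|\lesssim\nu\delta$. Since $|S|\ge c\nu$, the set $V$ has diameter $\lesssim\delta$, and $\sigma(V)\lesssim\delta^r$.

Now let $(w,a)$ be the hyperplane of a regular direction outside $V$, so that $\theta=|w-v|>\delta$. Note that $\nu\theta^2=(\theta/h)^{3/2}\sqrt{\nu\theta}$. If $\theta\le L^2h$, we apply (A.6). If $\theta>L^2h$, then (A.1) and (A.4) give
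$$Z(w,y)-Z(v,y)\ge c\nu\theta^2-C\nu\theta Lh-C\sqrt{L\nu\theta}-CL\ge c\nu\theta^2/2.$$
In both cases, $Z(w,y)-k\gtrsim\nu\epsilon(\theta)$.

At most $k-1$ responses are below $(w,a)$, and $\nu\epsilon(\delta)\ge\nu^{\gamma_0/2}$. By (A.2), $w\cdot y-a\gtrsim\epsilon(\delta)$. Thus $\hat R_U$ contains a ball centred at $y$ of radius $\gtrsim\epsilon(\delta)$.

On the other hand, $Z(v,y)\le k+m$ and (A.2) imply that $D\subset\{x:v\cdot x\ge v\cdot y-CL/\nu\}$. Since $\epsilon(\delta)\ge\nu^{-1+\gamma_0/2}$, the result follows. $\square$

**Lemma C.2.** *On $\mathcal G$, if $U$ is a finite set of regular directions and every point of $\mathcal S$ is within $\delta$ of $U$, then $d_H(\hat R_U,D)\lesssim\epsilon(\delta)$.*

**Proof.** Let $y$ belong to a facet of $D$, spanned by $Y_I$, with hyperplane $(v,a)$. Choose $u\in C_I$ and $u'\in U$ with $|u-u'|\le\delta$. Let $(v',a')$ be the quantile hyperplane of $u'$. Denote the corresponding quantities in (A.5) by $p_i,S$ and $p_i',S'$. We first show that $\theta=|v-v'|\lesssim\delta$.

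Put $z(x)=v\cdot x-a$ and $z'(x)=v'\cdot x-a'$. Then
$$v\cdot S'=\sum_i(\alpha-p_i')z(Y_i)\le\sum_i\rho_\alpha(z(Y_i))=v\cdot S.$$
By Lemma A.3(i), $u\cdot v\ge c/L$, whence $|S'|\le(1+CL\delta)|S|$. The symmetric inequality also holds, so that $|S-S'|\lesssim\nu\delta$. Moreover, $|v+v'|\ge u\cdot(v+v')\ge c/L$. The sine $\gamma$ of the angle between $v$ and $v'$ therefore satisfies $\gamma\gtrsim\theta$.

Next,
$$(v-v')\cdot(S-S')=\sum_i(p_i'-p_i)\{z(Y_i)-z'(Y_i)\}.\tag{C.1}$$
All terms are nonnegative. A term equals $|z(Y_i)|+|z'(Y_i)|$ when these two values have opposite signs.

On the hyperplane $\{z=0\}$, the gradient of $z'$ has norm $\gamma$. This hyperplane thus contains a unit cube, within bounded distance of the origin, on which $z'$ has constant sign and $|z'|\ge\gamma$. Thicken the cube by $\gamma/2$ on the side where $z$ has the opposite sign. If $\gamma\ge CL/\nu$, the resulting set holds at least $c\nu\gamma$ responses on $\mathcal G$, and each of them contributes at least $\gamma/2$ to (C.1). Hence either $\gamma<CL/\nu$ or $\gamma^2\lesssim\theta\delta$. In both cases, $\theta\lesssim\delta$.

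The flag $(v,y)$ is localized and $Z(v,y)=k-1$. By (A.1) and (A.4),
$$Z(v',y)-(k-m)\lesssim\nu\delta^2+\nu\delta h+\sqrt{\nu\delta}\lesssim\nu\epsilon(\delta).$$
At least $k-m$ responses are below $(v',a')$, so that (A.2) gives $0\le v'\cdot y-a'\lesssim\epsilon(\delta)$.

Since $v\cdot(o-y)\ge c$ and $\theta$ is small, we also have $v'\cdot(o-y)\ge c$. A point $y+s(y-o)$, $s\ge0$, can therefore belong to $H_{u'}$ only if $s\lesssim\epsilon(\delta)$. Every point outside $D$ has this form for some boundary point $y$, and $D\subset\hat R_U$. The result follows. $\square$

We can now prove Theorem 3.2.

**Proof of Theorem 3.2.** Condition as in Appendix B. By Assumption (B)′, in each cell, $\epsilon(K^{-1/r})$ and $e_n(K)$ agree up to powers of $\log n$. The restrictions on $K$ ensure that the values of $\delta$ below are admissible.

(i) Assumption (B) implies $N\ge n^\kappa$. By Lemma A.5 and independence, with probability tending to one, some cell satisfies the hypotheses of Lemma C.1. Apply that lemma with $\delta=K^{-1/r}(\log n)^{-C_1}$. Given the data, $U$ meets $V$ with probability at most $K\sigma(V)\le(\log n)^{C-rC_1}$, which tends to zero for large $C_1$.

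(ii) With probability tending to one, a standard design has covering radius at most $\delta=K^{-1/r}(\log n)^2$. For independent directions, this follows from a union bound over a $\delta/2$-net of $\mathcal S$. Lemma C.2 then applies in every cell. $\square$

## References

Aurzada, F. and Dereich, S. (2013). Universality of the asymptotics of the one-sided exit problem for integrated processes. *Ann. Inst. Henri Poincaré Probab. Stat.* 49, 236–251.

Briend, S., Lugosi, G. and Oliveira, R. I. (2023). On the quality of randomized approximations of Tukey's depth. arXiv:2309.05657.

Brunel, V.-E. (2019). Concentration of the empirical level sets of Tukey's halfspace depth. *Probab. Theory Related Fields* 173, 1165–1196.

Charlier, I., Paindaveine, D. and Saracco, J. (2016). Multiple-output quantile regression through optimal quantization. ECARES working paper 2016-18.

Dudley, R. M. (1974). Metric entropy of some classes of sets with differentiable boundaries. *J. Approx. Theory* 10, 227–236.

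Fojtík, V., Laketa, P., Mozharovskyi, P. and Nagy, S. (2022). On exact computation of Tukey depth central regions. arXiv:2208.04587.

Groeneboom, P. (1989). Brownian motion with a parabolic drift and Airy functions. *Probab. Theory Related Fields* 81, 79–109.

Guo, Z., Li, Y. and Pei, S. (2022). Expected size of random Tukey layers and convex layers. *Comput. Geom.* 103, 101856.

Hallin, M., Lu, Z., Paindaveine, D. and Šiman, M. (2015). Local bilinear multiple-output quantile/depth regression. *Bernoulli* 21, 1435–1466.

Hallin, M., Paindaveine, D. and Šiman, M. (2010). Multivariate quantiles and multiple-output regression quantiles: from $L_1$ optimization to halfspace depth. *Ann. Statist.* 38, 635–669.

Kim, J. and Pollard, D. (1990). Cube root asymptotics. *Ann. Statist.* 18, 191–219.

Koenker, R. and Bassett, G. (1978). Regression quantiles. *Econometrica* 46, 33–50.

Kong, L. and Mizera, I. (2012). Quantile tomography: using quantiles with multivariate data. *Statist. Sinica* 22, 1589–1610.

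Leroux, B. and Rademacher, L. (2023). Improved bounds for the expected number of $k$-sets. *Discrete Comput. Geom.*, doi:10.1007/s00454-022-00469-7.

Nagy, S., Dyckerhoff, R. and Mozharovskyi, P. (2020). Uniform convergence rates for the approximated halfspace and projection depth. *Electron. J. Stat.* 14, 3939–3975.

Paindaveine, D. and Šiman, M. (2012). Computing multiple-output regression quantile regions. *Comput. Statist. Data Anal.* 56, 840–853.

Schneider, R. and Weil, W. (2008). *Stochastic and Integral Geometry*. Springer, Berlin.
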